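# Phase Sensing over a Dephasing Channel with a Fixed Photon Budget: Exact Exponents and the BPSK Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—When coherent pilots are spread over many uses of a dephasing channel, the error in the mean phase saturates at a floor inversely proportional to the photon budget. We determine the corresponding limit over all entangled and adaptive strategies with noiseless ancillas. Let $n$ be the number of uses and $N$ the total mean photon number sent. Let $\nu=1-\eta/(1+N_a)$, with transmissivity $\eta\ge1/2$ and thermal photon number $N_a\le1$. For a nonuniform, symmetric, unimodal phase density with finite Fisher information and support $[-\theta_0,\theta_0]$, the minimax mean squared error is $1/n+\nu/N+N^{-1-\gamma}$, up to a factor $N^{o(1)}$. The number $\gamma$ is an explicit function of $\theta_0$ that takes every value in $[0,1)$. It reaches zero at $\theta_0=\pi/2$, the width beyond which binary phase-shift keying (BPSK) has an error floor. Without loss and thermal noise, independent dephasing therefore produces every photon exponent between the shot-noise and Heisenberg limits. For von Mises dephasing of concentration $\kappa\ge1$ and $N\ge e^\kappa$, the error is $1/n+(\nu+e^{-\gamma_{\rm VM}\kappa})/N$, up to a factor $e^{o(\kappa)}$. The constant $\gamma_{\rm VM}$ is the value of an obstacle problem and lies between $1-2\sqrt2/\pi$ and $1-2/\pi$.

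## I. Introduction

An optical receiver has to acquire the phase of its link before it can decode phase-modulated data. Random dephasing affects both tasks. It causes decision errors that persist at any signal power, and it limits what one channel use can reveal about the mean phase. Acquisition consumes both channel uses and photons. These resources differ, because a mode left in the vacuum costs a channel use but no energy. This paper asks how many *photons* dephasing costs.

### A. Literature review

Mitsiou and Krikidis [1] analyzed coherent states under von Mises dephasing, loss and thermal noise. They identified a BPSK error floor $P_\infty$. For $N$ photons spread over $n$ pilots, they bounded the heterodyne Cramér–Rao bound (CRB) from above by

$$\frac1{n\kappa A_1(\kappa)}+\frac{N_a+1}{2\eta A_1^2(\kappa)N},\tag{1}$$

where $A_1=I_1/I_0$. Their quantum Fisher information (QFI) bound shows that, with these pilots, no receiver has a CRB below $(2N_a+1)/(4\eta N)$.

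Single uses of a phase-diffusion channel were studied in [2], [3]. Huang, Lami and Wilde [4] solved adaptive estimation of bosonic dephasing channels at unlimited energy, where entanglement gives no advantage. Energy-constrained discrimination of these channels was treated by semidefinite programming in [5], and time–energy bounds for a mode in a thermal bath were derived in [6]. Conlon *et al.* [7] found a super-exponential separation between squeezed and coherent probes under discrete phase randomization, which arises because the coherent probes become uninformative.

For finite-dimensional channels, the purification bounds of [8]–[10] are asymptotically attained by error correction, and the optimal QFI grows either linearly or quadratically in the number of uses [11]. Intermediate exponents are known in frequency estimation, when the interrogation time shrinks with the number of probes [12], [13].

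### B. Motivation & Contribution

To our knowledge, the best precision for a total photon budget spread over many independently dephased modes has not been determined. Since the dephasing and the signal have the same generator, error correction cannot improve the $1/n$ scaling. We show that it can improve the scaling in $N$, and that the BPSK floor of [1] decides when. Under the assumptions of Section II, our contributions are as follows.

- For bounded dephasing, we obtain the optimal photon exponent explicitly, together with the effect of loss, thermal noise and a finite number of uses.
- Without loss and thermal noise, we show that this exponent exceeds one exactly when the BPSK floor vanishes for some nonzero detector mismatch.
- For von Mises dephasing and large budgets, we show that the contribution of dephasing to the photon term is exponentially small in $\kappa$, and we characterize the exact rate. Product probes have a CRB of at least $1/(4\kappa N)$.

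The converse uses the purification method of [8]–[10]. The probes adapt the flagged pairs of nearby codewords of [11], and they extend the moment matching of binomial codes [14] to many weakly occupied modes. The new step is to reduce both directions to one splitting problem for analytic functions of two variables, and to solve that problem at the exponential scale.

## Structure of the paper

Section II defines the model and Section III states the precision laws. Sections IV and V present the converse and the codes. Section VI evaluates the exponent, and Section VII concludes. The proofs are in the appendices.

## II. System Model

Each use of the channel acts on one mode as

$$\mathcal N_\Delta(\rho)=\mathcal G\Big(\int_{-\pi}^{\pi}p(\phi)\,e^{i(\Delta+\phi)\hat n}\rho\,e^{-i(\Delta+\phi)\hat n}\,d\phi\Big),$$

with independent phases in different uses. The Gaussian channel $\mathcal G$ is a pure loss of transmissivity $1-\nu$ followed by a quantum-limited amplifier of gain $1+N_a$, where

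$$\nu=1-\frac{\eta}{1+N_a},\qquad \tfrac12\le\eta\le1,\quad 0\le N_a\le1 .$$

It maps $|\alpha\rangle$ to a thermal state of $N_a$ photons displaced by $\sqrt\eta\,\alpha$, as in [1]. Thus $\nu=0$ means no loss and no thermal noise.

The density $p$ is known, even, nonconstant, nonincreasing on $[0,\pi]$ and absolutely continuous, with $J_\Phi=\int_{p>0}p'^2/p<\infty$. Its support is $[-\theta_0,\theta_0]$, where $0<\theta_0\le\pi$. We write $A_\ell=\int p(\phi)\cos\ell\phi\,d\phi$, so that $A_1>0$. The von Mises density $e^{\kappa\cos\phi}/(2\pi I_0(\kappa))$ has $\theta_0=\pi$ and $J_\Phi=\kappa A_1\le\kappa$. The BPSK floor of [1] at detector mismatch $e\in[-\pi,\pi]$ is

$$P_\infty(e)=\Pr\{\cos(\phi+e)<0\}.$$

It vanishes exactly when $\theta_0+|e|\le\pi/2$.

An $(n,N)$ strategy uses the channel $n$ times, with arbitrary noiseless ancillas, intermediate operations and final measurement. For every $\Delta$, the mean photon numbers entering the $n$ uses sum to at most $N$. Ancillas and the phase reference are not charged. For $n,N\ge1$, the minimax mean squared error is

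$$R(n,N)=\inf_{\text{strategies}}\ \sup_\Delta\ \mathbb E\,|\widehat\Delta-\Delta|^2,$$

with distance measured on the circle. No prior knowledge of $\Delta$ and no unbiasedness are assumed.

## III. Precision Laws under a Photon Budget

### A. Bounded dephasing

For $0<\theta<\pi/2$, put $L=\log\cot(\theta/2)$ and

$$\gamma_{\rm arc}(\theta)=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^j}{(2j+1)\cosh\frac{(2j+1)\pi^2}{4L}} .\tag{2}$$

This is the harmonic measure of the horizontal sides of the rectangle $(-L,L)\times(-\pi/2,\pi/2)$, seen from its center. It decreases continuously from $1$ to $0$. Put $\gamma_{\rm arc}(\theta)=0$ for $\theta\ge\pi/2$.

**Proposition 1 (Photon exponent).** For every $\delta>0$ there is $C=C(p,\delta)$ such that, for all $n,N,\eta,N_a$ as in Section II,

$$\frac{1}{CN^{\delta}}\le\frac{R(n,N)}{1/n+\nu/N+N^{-1-\gamma_{\rm arc}(\theta_0)}}\le CN^\delta .$$

If $\theta_0>\pi/2$, this also holds with $\delta=0$.

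*Proof:* See Appendix F. ∎

**Corollary 1 (BPSK threshold).** Let $\nu=0$ and let the number of uses be unrestricted. Then the minimax error is $N^{-1-\gamma_{\rm arc}(\theta_0)+o(1)}$. The exponent exceeds one if and only if $P_\infty(e)=0$ for some $e\ne0$. If $P_\infty(0)>0$, the error is $\Theta(1/N)$.

### B. Von Mises dephasing

The von Mises floor is always positive, so the error is of order $1/N$ at best. The question is then the size of its coefficient.

Let $\mathbb D$ be the unit disc, and let $\omega_\theta(z)$ be the harmonic measure at $z$ of the arc $I_\theta=\{e^{i\phi}:|\phi|\le\theta\}$. A *profile* is a bounded even function $W$ on $[-\pi,\pi]$, nondecreasing on $[0,\pi]$, with $W(0)=W(0+)=0$. Define

$$G(z,\zeta)=\int_0^\pi\big(1-\omega_\theta(z)-\omega_\theta(\zeta)\big)_+\,dW(\theta),\qquad \Xi(z)=G(z,z),$$

$$\Omega(z^2)=\min\{1,\Xi(z),\Xi(-z)\},$$

$$\gamma(W)=\sup\{\psi(0):\psi\text{ subharmonic on }\mathbb D,\ \psi\le\Omega\}\in[0,1].\tag{3}$$

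Let $\gamma_{\rm VM}$ be the value of (3) for $W(\phi)=1-\cos\phi$.

**Proposition 2 (Von Mises photon floor).** For every $\delta>0$ there is $C=C(\delta)$ such that, for von Mises dephasing with $\kappa\ge1$, all $N\ge e^\kappa$, and all $n,\eta,N_a$ as in Section II,

$$\frac{1}{Ce^{\delta\kappa}}\le\frac{R(n,N)}{1/n+(\nu+e^{-\gamma_{\rm VM}\kappa})/N}\le Ce^{\delta\kappa}.$$

Moreover, $1-2\sqrt2/\pi\le\gamma_{\rm VM}\le1-2/\pi$.

*Proof:* See Appendix F. ∎

The photon term of (1) is never below $1/(2N)$. The optimal photon term is exponentially smaller in $\kappa$ exactly when $\nu$ is exponentially small.

## IV. Converse Analysis

A pulse of $\ell$ photons leaves the dephasing environment in the state $v_\ell=z^\ell\in L^2(p)$, where $z=e^{i\phi}$. Changing the photon-number distribution by a real sequence $(c_\ell)$ changes the environment by $\sum_\ell c_\ell|v_\ell\rangle\langle v_\ell|$. The kernel of this operator is $c(z\zeta)$, where $c(u)=\sum_\ell c_\ell u^\ell$ and $\zeta=e^{-i\phi'}$.

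The environment can hardly detect the change if the kernel splits into two analytic terms, one small when $z$ is a likely phase and the other small when $\zeta$ is. The next result says what such a splitting forces on a function of the product $z\zeta$. Let $\mathcal L=z\partial_z-\zeta\partial_\zeta$.

**Proposition 3 (Growth bound).** Let $W$ be a profile, and let $Z_1,Z_2,d$ be polynomials with $Z_1(z,\zeta)+Z_2(z,\zeta)=d(z\zeta)$. Suppose that at every point $(e^{i\phi},e^{i\phi'})$,

$$|Z_1|,\ |\mathcal LZ_1|\le e^{W(\phi)},\qquad |Z_2|,\ |\mathcal LZ_2|\le e^{W(\phi')} .$$

Then the primitive $f$ of $d$ with $f(1)=0$ satisfies $|f(z^2)|\le Ce^{\Xi(z)}$ on $\mathbb D$, with an absolute constant $C$.

*Proof:* See Appendix B. ∎

**Proposition 4 (Adaptive lower bounds).**

(a) There is an absolute $c>0$ with $R(n,N)\ge c\min\{1,1/(nJ_\Phi)\}$ and $R(n,N)\ge c\,\nu/N$.

(b) If $0<\theta_1<\theta_0$ and $\theta_1\le\pi/2$, then $R(n,N)\ge c(p,\theta_1)\,N^{-1-\gamma_{\rm arc}(\theta_1)}$.

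(c) For von Mises dephasing with $\kappa\ge1$ and any $\delta>0$, $R(n,N)\ge c(\delta)\,e^{-(\gamma_{\rm VM}+\delta)\kappa}/N$.

(d) A probe that is a product over the uses, each with its own ancilla, has QFI at most $4J_\Phi N$.

*Proof:* See Appendix C. ∎

By (d), product probes achieve neither the improved exponent of Proposition 1 nor the exponential gain of Proposition 2, even at the level of the CRB.

## V. Achievability Analysis

A small example shows the mechanism. Replacing one two-photon mode by four one-photon modes adds two photons to the block, and so produces a phase signal. It leaves $\sum_t\ell_t^2$ unchanged, where $\ell_t$ is the occupation of mode $t$. If the occupied positions are in superposition among many empty modes, this sum is the leading quantity that weak dephasing reveals. The optimal codes carry this cancellation to high order, using the following counterpart of Proposition 3. Let $H$ denote the harmonic extension of $W$ to $\mathbb D$.

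**Proposition 5 (Splitting).** Let $W$ be a continuous profile and $0<h<1$. There is $C=C(W,h)$ with the following property. Let $k\ge0$, and let $d$ be analytic on $\mathbb D$, with real Taylor coefficients and $|d|\le e^{k\Omega}$. Then

$$d(z\zeta)=Z(z,\zeta)+Z(\zeta,z),$$

where $Z$ is analytic on $\mathbb D^2$, has real coefficients, and satisfies $|Z(z,\zeta)|\le Ce^{k(H(z)+2h)}$ for $|z|,|\zeta|\le1-h$.

*Proof:* See Appendix D. ∎

**Proposition 6 (Acquisition cost).** Let $W$ be a continuous profile, $\gamma=\gamma(W)$ and $\delta>0$. For $k\ge0$, put $P=\int p\,e^{2kW}d\phi$. For every $S\ge1$, some strategy has mean squared error at most $C/S^2$ for all $\Delta$, with

$$n\le CPe^{\delta k}S^2,\qquad N\le CPe^{\delta k}\big[e^{k(1-\gamma)}S+(e^{-2k\gamma}+\nu)S^2\big].$$

The constant $C$ depends only on $W$, $\delta$ and a positive lower bound on $A_1$. The transmitted states do not depend on any measurement outcome.

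*Proof:* See Appendix E. ∎

## VI. Numerical Results

Table I evaluates (2). As $\theta_0\to0$, the exponent is $2-4\theta_0/\pi+O(\theta_0^3)$. Near the BPSK threshold, $\gamma_{\rm arc}\sim(8/\pi)e^{-\pi^2/(4L)}$, which vanishes to infinite order.

**Table I.** Optimal photon exponent for $\nu=0$.

| $\theta_0$ | 5° | 10° | 20° | 30° | 45° | 60° | ≥ 90° |
|---|---|---|---|---|---|---|---|
| $1+\gamma_{\rm arc}$ | 1.889 | 1.779 | 1.569 | 1.379 | 1.154 | 1.029 | 1 |

In terms of the allocation problem of [1], an error target $\tau_\Delta$ requires $1/\tau_\Delta$ channel uses and $\nu/\tau_\Delta+\tau_\Delta^{-1/(1+\gamma_{\rm arc})}$ photons, up to factors $\tau_\Delta^{o(1)}$. Both minima are attained by the same strategy.

## VII. Conclusion

We determined the photon cost of mean-phase acquisition over all quantum strategies, up to subpolynomial factors in $N$ for bounded dephasing and subexponential factors in $\kappa$ for von Mises dephasing. The half-circle condition that governs the BPSK floor also decides whether dephasing alone enforces shot-noise scaling. For any fixed $\nu>0$, the scaling eventually returns to $1/N$. Our receivers come from Uhlmann's theorem, and we give no optical implementation of them. We have also not found a closed form for $\gamma_{\rm VM}$.

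## Appendix A: Two Monotone Paths

**Lemma 1.** Let $W$ be a profile.

(i) Let $z,\zeta\in\mathbb D$, $u=z\zeta$ and $s_t=(1-t)(z+\zeta)+t(1+u)$. Let $z_t,\zeta_t$ be the roots of $X^2-s_tX+u$. For $0\le t<1$ both roots lie in $\mathbb D$, and $G(z_t,\zeta_t)$ is nonincreasing in $t$. At $t=1$ the roots are $1$ and $u$.

(ii) Every $z\in\mathbb D$ is joined to $1$ by a path of length at most $\pi$ along which $\Xi$ is nonincreasing.

*Proof:* (i) The curve $E(\phi)=e^{i\phi}+ue^{-i\phi}$ is a positively oriented ellipse. If $z',\zeta'$ have sum $s$ and product $u$, then

$$E(\phi)-s=(e^{i\phi}-z')(e^{i\phi}-\zeta')e^{-i\phi}.$$

Counting windings shows that both roots lie in $\mathbb D$ exactly when $s$ is inside the ellipse. This holds for $s_t$ with $t<1$, by convexity.

We have $\partial_\phi\arg(e^{i\phi}-z')=(1+P_{z'}(\phi))/2$, where $P_{z'}(\phi)=(1-|z'|^2)/|e^{i\phi}-z'|^2$. Hence $\pi(\omega_\theta(z')+\omega_\theta(\zeta'))$ is the angle under which the arc $E([-\theta,\theta])$ is seen from $s$. This angle is at least $\pi$ when $s$ is in the cap between that arc and its chord. Otherwise it is the angle subtended by the chord.

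The point $s_t$ moves straight toward $E(0)$, which lies on the arc. Outside the cap it therefore moves into the triangle that it spans with the chord, and the angle increases. Once in the cap it stays there. So the integrand of $G$ is nonincreasing for every $\theta$.

(ii) The map $w=(1-z)/(1+z)$ takes $\mathbb D$ to the right half-plane and $I_\theta$ to the segment $i[-a,a]$, with $a=\tan(\theta/2)$. The angle subtended by this segment is $\pi\omega_\theta$, and it increases as $w$ moves radially to $0$. The preimage of this radius is part of a circular arc in $\mathbb D$ from $-1$ to $1$. ∎

The same map takes the lens $\Lambda_\theta=\{\omega_\theta\ge1/2\}$ to $\{|w|\le a\}$, and $-\Lambda_\theta$ to $\{|w|\ge1/a\}$. For $\theta=\pi/2$ the two lenses cover $\mathbb D$. For $\theta<\pi/2$, $\log w$ maps the rest of $\mathbb D$ onto the rectangle described after (2). It sends $0$ to the center and the arcs of the unit circle to the horizontal sides.

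## Appendix B: Proof of Proposition 3

Since $\mathcal L$ annihilates $d(z\zeta)$, the polynomial $Y=\mathcal LZ_1=-\mathcal LZ_2$ satisfies $\log|Y|\le\min\{W(\phi),W(\phi')\}$ on the torus. We first show that

$$\log|Y|\le G\quad\text{on }\mathbb D^2,\tag{4}$$

which is a weighted estimate of cross-theorem type [15].

Given $(z,\zeta)$, choose $\theta$ with $\omega_\theta(z)+\omega_\theta(\zeta)=1$. Some automorphism $\sigma$ of $\mathbb D$ maps $I_\theta$ onto the complementary arc and $z$ to $\zeta$. Indeed, any automorphism with the first property sends $z$ to the level curve of $\omega_\theta$ through $\zeta$, and the stabilizer of $I_\theta$ is transitive on that curve.

Apply the Poisson inequality at $z$ to $\log|Y(w,\sigma(w))|$. Use the bound in the first variable for $w\in I_\theta$, and the bound in the second variable otherwise. By conformal invariance,

$$\log|Y(z,\zeta)|\le\int_{-\theta}^{\theta}W(\phi)\,\big(P_z(\phi)+P_\zeta(\phi)\big)\frac{d\phi}{2\pi}.$$

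The measure on the right has total mass one, and it gives mass $(1-\omega_{\theta'}(z)-\omega_{\theta'}(\zeta))_+$ to $\{|\phi|>\theta'\}$. The integral thus equals $G(z,\zeta)$, proving (4).

Now fix $z_0\in\mathbb D\setminus\{0\}$ and $u=z_0^2$. Follow the path of Lemma 1(i) from $(z_0,z_0)$ to $(1,u)$. Along it, $|Y|\le e^{\Xi(z_0)}$ and

$$dZ_1=Y\,\frac{dz}z,\qquad \Big|\frac{dz}z\Big|=\frac{|ds|}{|z-\zeta|}=\frac{|ds|}{|s-2z_0|^{1/2}|s+2z_0|^{1/2}} .$$

One of $|s\pm2z_0|$ is at least $2|z_0|$, and the segment traced by $s$ has length at most $4$. Hence $\int|dz/z|\le C|z_0|^{-1/2}$. The maximum principle gives $|Z_1(1,u)|\le e^{W(0)}=1$. The swapped path treats $Z_2$, and we obtain

$$|d(z_0^2)|\le C|z_0|^{-1/2}e^{\Xi(z_0)}.$$

Integrating $\frac{d}{dz}f(z^2)=2z\,d(z^2)$ along the path of Lemma 1(ii) completes the proof. ∎

## Appendix C: Proof of Proposition 4

Norms and inner products are those of $L^2(p)$, antilinear in the first argument. The vectors $v_\ell$, $\ell\ge0$, are linearly independent.

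**Step 1: A two-point bound.** Suppose that a symmetric operator $\mathsf T$, defined on the span of the $v_\ell$, satisfies

$$|\langle v_\ell,\mathsf Tv_\ell\rangle-\ell|\le\beta\ell,\qquad\|(\mathsf T-\ell)v_\ell\|^2\le V\ell\qquad(\ell\ge0).\tag{5}$$

We claim that

$$R(n,N)\ge c\min\{1,(\beta N)^{-2},(VN)^{-1}\}.\tag{6}$$

Compress $\mathsf T$ to the closed span of the $v_\ell$. The operator $\mathsf T\oplus(-\mathsf T)$ has equal deficiency indices, so after enlarging the environment we may take $\mathsf T$ to be self-adjoint.

Absorb $\mathcal G$ into the strategy and purify all operations. Dilate the channels with $\Delta=0$ and $\Delta=x$ by

$$\mathsf V_0|\ell\rangle=|\ell\rangle\otimes v_\ell,\qquad \mathsf V_x|\ell\rangle=|\ell\rangle\otimes e^{-ix(\mathsf T-\ell)}v_\ell .$$

The operator $\mathsf V_0^\dagger\mathsf V_x-1$ is diagonal, with entries of modulus at most $(\beta x+Vx^2/2)\ell$. By Cauchy–Schwarz, use $t$ changes the overlap of the two purified states by at most $(\beta x+Vx^2/2)\sqrt{N_tN_t'}$, where $N_t,N_t'$ are the two mean input photon numbers. The final overlap is thus at least $1-(\beta x+Vx^2/2)N$ in modulus.

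Take $x=\min\{1,(4\beta N)^{-1},(2VN)^{-1/2}\}$. The two distributions of $\widehat\Delta$ are then within total variation $\sqrt3/2$. Under one of them, an error of at least $x/2$ has probability at least $(1-\sqrt3/2)/2$. This proves (6).

**Step 2: Part (a).** For $\nu>0$, repeat Step 1 for the environment of the pure loss, absorbing the dephasing and the amplifier into the strategy. Let $\mathsf T$ be the number of lost photons divided by $\nu$. On input $|\ell\rangle$ it has mean $\ell$ and variance at most $\ell/\nu$. This gives $R\ge c\nu/N$, as expected from [9], [10].

For the other bound, any strategy can be simulated from $n$ samples of $p(\cdot-\Delta)$ [4]. The Bhattacharyya coefficient of $p$ and its shift by $x$ is at least $1-J_\Phi x^2/8$, and the same two-point argument applies.

**Step 3: A first generator, and part (d).** Let $s=-ip'/(2p)$ and $\mathsf T_0v=-i\partial_\phi v+sv$. Integration by parts shows that $\mathsf T_0$ is symmetric and that

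$$\langle v_\ell,\mathsf T_0v_\ell\rangle=\ell,\qquad\|(\mathsf T_0-\ell)v_\ell\|^2=\|s\|^2=J_\Phi/4,\qquad\langle v_\ell,s\rangle=\ell A_\ell/2 .$$

The operator $\mathsf T=\mathsf T_0-|s\rangle\langle v_0|-|v_0\rangle\langle s|$ annihilates $v_0$ and has $\|(\mathsf T-\ell)v_\ell\|^2\le J_\Phi$. The QFI of one use is at most that of its purification, and hence at most

$$4\sum_\ell\Pr(\ell)\,\|(\mathsf T-\ell)v_\ell\|^2\le4J_\Phi\Pr(\ell\ge1).$$

Additivity gives (d).

For (b) and (c), take a smooth even probability density $\rho$ supported in $[-b,b]$, with $b<\theta_0$ and Fourier coefficients $\rho_\ell$. Put $y=\rho/p$, $s_\rho=-i\rho'/(2p)$ and

$$\mathsf F=-|s\rangle\langle y|+|s_\rho\rangle\langle v_0-y|+\text{h.c.}$$

Since $\langle v_\ell,y\rangle=\rho_\ell$ and $\langle v_\ell,s_\rho\rangle=\ell\rho_\ell/2$,

$$(\mathsf T_0+\mathsf F)v_0=0,\qquad\langle v_\ell,(\mathsf T_0+\mathsf F)v_\ell\rangle=\ell-\ell\rho_\ell^2 .\tag{7}$$

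**Step 4: Removing the bias by duality.** Consider the real vector space of finitely supported complex matrices $(X_{m\ell})_{m,\ell\ge0}$ for which $X+X^\dagger$ is diagonal, with entries $c_\ell$. Put

$$x_\ell=\sum_mX_{m\ell}v_m,\qquad \epsilon_X=\sum_{\ell\ge1}\|x_\ell\|,\qquad m_X=\sum_\ell\ell|c_\ell| .$$

Suppose that on this space

$$\Big|\sum_\ell\ell\rho_\ell^2c_\ell\Big|\le a\,\epsilon_X+\beta\,m_X.\tag{8}$$

By Hahn–Banach there are vectors $g_\ell$ with $g_0=0$ and $\|g_\ell\|\le a$, and reals $b_\ell$ with $|b_\ell|\le\beta\ell$, such that

$$\sum_\ell\ell\rho_\ell^2c_\ell=2\operatorname{Re}\sum_\ell\langle g_\ell,x_\ell\rangle+\sum_\ell b_\ell c_\ell .$$

Testing on anti-Hermitian $X$ gives $\langle g_\ell,v_m\rangle=\langle v_\ell,g_m\rangle$ for all $\ell,m\ge0$. Testing on real diagonal $X$ gives $\langle v_\ell,g_\ell\rangle=\ell\rho_\ell^2-b_\ell$. By (7), the operator $\mathsf Tv_\ell=(\mathsf T_0+\mathsf F)v_\ell+g_\ell$ is symmetric and satisfies (5) with

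$$V=(\|s\|+\|\mathsf F\|+a)^2 .$$

It remains to prove (8). Define

$$Z_1=\partial_z\partial_\zeta\sum_{m,\ell}\rho_m\rho_\ell X_{m\ell}z^m\zeta^\ell,\qquad Z_2(z,\zeta)=\overline{Z_1(\bar\zeta,\bar z)} .$$

Then $Z_1+Z_2=f'(z\zeta)$, where $f(u)=\sum_\ell\ell\rho_\ell^2c_\ell(u^\ell-1)$. The left side of (8) is $|f(0)|$, and $|f|\le2m_X$ on $\mathbb D$.

On the torus, the double sum equals $\sum_\ell\rho_\ell\,(\rho*x_\ell)(\phi)\,\zeta^\ell$, and $\partial_\zeta$ removes the term $\ell=0$. Derivatives in $\phi$ can be put on $\rho$, and $\ell^2\rho_\ell$ is bounded. Cauchy–Schwarz therefore gives

$$|Z_1|,\ |\mathcal LZ_1|\le C_\rho\,\epsilon_X\max_{|t|\le b}p(\phi+t)^{-1/2},\tag{9}$$

and the same bound holds for $Z_2$ in the variable $\phi'$.

**Step 5: Part (b).** Choose $b<\theta_0-\theta_1$ and write $\gamma_1=\gamma_{\rm arc}(\theta_1)$. If $\epsilon_X=0$, then $f=0$. Otherwise, (9) is at most $C\epsilon_X$ for $|\phi|\le\theta_1$. Divide by $C\epsilon_X$ and apply Proposition 3 with a profile that is zero on $[0,\theta_1]$ and a sufficiently large constant beyond. Whatever that constant is, $\Xi=0$ on $\Lambda_{\theta_1}$. Hence $|f(z^2)|\le C\epsilon_X$ on $\pm\Lambda_{\theta_1}$.

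The two-constants theorem on the rectangle, followed by the weighted AM–GM inequality, gives

$$|f(0)|\le C\epsilon_X^{1-\gamma_1}m_X^{\gamma_1}\le C\big(N^{\gamma_1/2}\epsilon_X+N^{(\gamma_1-1)/2}m_X\big).$$

For $\theta_1=\pi/2$ this is immediate, because $0\in\Lambda_{\theta_1}$. So (8) holds, and both $VN$ and $(\beta N)^2$ are at most $CN^{1+\gamma_1}$. Now apply (6).

**Step 6: Part (c).** Let $W=1-\cos\phi$ and $k=\kappa/2$. Since $p\ge e^{-2kW}/(2\pi)$ and $W$ is 1-Lipschitz, (9) is at most $C\epsilon_Xe^{k(W(\phi)+b)}$. Also $\Xi(z)\le H(z)=1-\operatorname{Re}z$, so $\Omega(z^2)=\min\Xi(\pm z)$.

Proposition 3 with the profile $kW$ gives $|f|\le C\epsilon_Xe^{k(\Omega+b)}$. As $\log|f|$ is subharmonic, (3) yields $|f(0)|\le C\epsilon_Xe^{k(\gamma_{\rm VM}+b)}$. This is (8) with $\beta=0$. Finally $\|\mathsf F\|\le C\sqrt\kappa\,e^{2kb}$, so $V\le C\kappa\,e^{\kappa(\gamma_{\rm VM}+2b)}$. Take $b<\min\{1,\delta/2\}$ and apply (6). ∎

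## Appendix D: Proof of Proposition 5

The function $G$ is plurisubharmonic, being an integral of positive parts of pluriharmonic functions. It satisfies $G(z,\zeta)\le\min\{H(z),H(\zeta)\}$. Since $dW$ has no atoms, $G$, $H$ and $\Omega$ extend continuously to the closures of their domains, and Lemma 1(i) extends to $\overline{\mathbb D}{}^2$. On the torus,

$$G=\min\{W(\phi),W(\phi')\},\qquad\Omega(z\zeta)\le W\big(\tfrac{\phi+\phi'}2\big)\le\max\{W(\phi),W(\phi')\}.\tag{10}$$

Consider the compact set

$$B=\{(z,\zeta)\in\overline{\mathbb D}{}^2:G(z,\zeta)\le\Omega(z\zeta)-h\}.$$

It misses the diagonal, because $G(z,z)\ge\Omega(z^2)$. The path of Lemma 1(i) from a point of $B$ stays in $B$. Its two roots are therefore distinct, and they can be followed continuously, jointly in $t$ and the starting point. Consequently $B$ is the disjoint union of two compact sets: $B_1$, whose paths end at $(1,u)$, and $B_2$, whose paths end at $(u,1)$.

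A path that starts on the torus stays there. By (10), $W(\phi)\ne W(\phi')$ at the torus points of $B$. Comparing with the endpoints, we find $W(\phi)<W(\phi')$ at the torus points of $B_1$, and the reverse inequality at those of $B_2$.

Choose a smooth $\chi:\mathbb C^2\to[0,1]$ that equals $0$ near $B_1$ and $1$ near $B_2$. At torus points of $\operatorname{supp}\chi$,

$$\Omega(z\zeta)<H(z)+h.\tag{11}$$

Outside $B$ this follows from $G\le H(z)$, and on $B_2$ it follows from (10). By compactness, (11) holds on $\operatorname{supp}\chi$ within a neighborhood $\mathcal U$ of the torus.

The form $d(z\zeta)\,\bar\partial\chi$ is $\bar\partial$-closed and vanishes on $B$, so its modulus is at most $Ce^{k(G+h)}$. Hörmander's theorem [16, Thm. 4.4.2] says that on $\mathbb D^2$, for any plurisubharmonic $\varphi$ and any $\bar\partial$-closed $(0,1)$-form $\alpha$, the equation $\bar\partial v=\alpha$ has a solution with $\int|v|^2e^{-\varphi}\le C\int|\alpha|^2e^{-\varphi}$, where $C$ is absolute. We obtain $v$ with

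$$\bar\partial v=d(z\zeta)\,\bar\partial\chi,\qquad\int|v|^2e^{-2kG}\le Ce^{2kh}.$$

The functions $Z_1=\chi\,d(z\zeta)-v$ and $Z_2=(1-\chi)\,d(z\zeta)+v$ are analytic and sum to $d(z\zeta)$. By (11),

$$\int_{\mathcal U\cap\mathbb D^2}|Z_1|^2e^{-2kH(z)}\le Ce^{2kh}.$$

The mean-value inequality on small polydiscs gives $|Z_1|\le Ce^{k(H(z)+2h)}$ on a torus of radius $1-h'$, where $h'\le h$ depends only on $W$ and $h$. The maximum principle for $\log|Z_1|-kH(z)$ extends this bound inside. The same argument bounds $Z_2$, with $H(\zeta)$ in place of $H(z)$.

Finally, take $Z(z,\zeta)=\frac12[Z_1(z,\zeta)+Z_2(\zeta,z)]$ and average it with $\overline{Z(\bar z,\bar\zeta)}$. ∎

## Appendix E: Proof of Proposition 6

Fix a small $h\le1/4$, and put $\varrho=(1+4h)^2$ and $r=1/(1+2h)$. Extend $\Omega$ and $H$ to be constant along rays outside $\mathbb D$. Write $x\lesssim y$ if $x\le Ce^{k\varpi}y$, where $C$ and $\varpi$ depend only on $(W,h)$ and $\varpi\to0$ as $h\to0$. By uniform continuity, moving the argument of $e^{k\Omega}$ or $e^{kH}$ by $O(h)$ costs only such a factor. Rescaling Proposition 5 then gives:

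$(\ast)$ If $d$ has real coefficients and $|d|\lesssim Ke^{k\Omega}$ for $|u|\le\varrho$, then $d(z\zeta)=Z(z,\zeta)+Z(\zeta,z)$, where $Z$ has real coefficients and $|Z|\lesssim Ke^{kH(z)}$ for $|z|,|\zeta|\le1+2h$.

**Step 1: The signed distribution.** Choose a subharmonic $\psi\le\Omega$ with $\psi(0)\ge\gamma-h$. The Ohsawa–Takegoshi theorem [17] gives an analytic $f_0$ on $\mathbb D$ with

$$f_0(0)=1,\qquad\int_{\mathbb D}|f_0|^2e^{-2k\psi}\le Ce^{-2k\psi(0)},$$

where $C$ is absolute. The mean-value inequality gives $|f_0|\lesssim e^{k(\Omega-\gamma)}$ for $|u|\le1-h$. Take real parts of the coefficients, dilate, and multiply by $1-u$. This yields $f$, analytic for $|u|\le\varrho+2h$, with

$$f(0)=1,\qquad f(1)=0,\qquad|f|\lesssim e^{k(\Omega-\gamma)} .$$

Define $c(u)=\sum_\ell c_\ell u^\ell$ by $uc'(u)=1-f(u)$ and $c(1)=0$. Then $|c'|\lesssim e^{k\Omega}$ and $|c'|\lesssim e^{k(1-\gamma)}$, where we use the maximum principle on $|u|\le h$.

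For $u\in\mathbb D$, take the square root of $u$ with the smaller value of $\Xi$, and square the path of Lemma 1(ii). Along the resulting path from $u$ to $1$, we have $\Omega\le\Omega(u)$. Integrating along it, and radially outside $\mathbb D$, gives $|c|\lesssim e^{k\Omega}$. We also have

$$\sum_\ell c_\ell=0,\qquad\sum_\ell\ell c_\ell=1,\qquad|c_\ell|\lesssim e^{k(1-\gamma)}r^\ell .\tag{12}$$

**Step 2: The full environment.** Put $g=N_a/(1+N_a)\le\nu$ and $\lambda^2=(1-\nu)(1-g)$. On input $|\ell\rangle$, the channel $\mathcal G$ loses $a$ photons and then gains $b$ with a nonnegative amplitude whose square is

$$(1-g)\,\nu^ag^b\lambda^{2(\ell-a)}\binom\ell a\binom{\ell-a+b}b .$$

Let $j=a-b$, $j_+=\max\{j,0\}$, $m=\ell-j_+$ and $q=\min\{a,b\}$. Then $\ell-a=m-q$ and

$$\binom\ell a\binom{\ell-a+b}b=\binom{m+|j|}m\binom mq^2\Big/\binom{q+|j|}q .$$

For an analytic function $x(z)$, define a sequence in $L^2(p)$ by

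$$K_jx=\Bigg((\nu g)^{q/2}\binom{q+|j|}q^{-1/2}\frac{z^qx^{(q)}(\lambda z)}{q!}\Bigg)_{q\ge0}.$$

Up to a fixed unitary on each block, the state of the whole environment on input $|\ell\rangle$ is therefore

$$\mathsf E_\ell=\bigoplus_{j\le\ell}\tau_j\binom{m+|j|}m|K_jz^m\rangle\langle K_jz^m|,\qquad m=\ell-j_+ .$$

Here $\tau_j=(1-g)\nu^j$ for $j\ge0$ and $\tau_j=(1-g)g^{|j|}$ for $j<0$, so that $\tau_j\le\nu^{|j|}$. We have $\|K_jz^m\|\le(\sqrt{\nu g}+\lambda)^m\le1$, so the expansions below converge absolutely.

Assume $\nu\le h/2$. Since $1-\lambda\le\nu$, Cauchy's estimate on circles of radius $h$ shows that

$$|x(w)|\le e^{kW(\phi)}\ \text{ whenever }|w-e^{i\phi}|\le2h\quad\Longrightarrow\quad\|K_jx\|^2\le2P.\tag{13}$$

**Step 3: What the environment learns.** Let $\mu_\ell=\varepsilon r^\ell$ for $\ell\ge1$, and let $\mu_0=1-\sum_{\ell\ge1}\mu_\ell$. Take $\varepsilon\le1/2$ small enough that $\mu_0\ge1/2$. Put $\mathsf E_\mu=\sum_\ell\mu_\ell\mathsf E_\ell$ and $\mathsf E_c=\sum_\ell c_\ell\mathsf E_\ell$.

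The generating function $d_j(u)=\sum_m\binom{m+|j|}mc_{m+j_+}u^m$ of block $j$ equals $c^{(j)}/j!$ for $j\ge0$, and $(u^{|j|}c)^{(|j|)}/|j|!$ for $j<0$. Suppose that

$$d_j(z\zeta)=X_j(z,\zeta)+X_j(\zeta,z),\qquad X_j(z,\zeta)=\sum_mx_{jm}(z)\zeta^m,$$

with real coefficients. Then

$$\mathsf E_c=\sum_{j,m}\tau_j\big(|K_jx_{jm}\rangle\langle K_jz^m|+\text{h.c.}\big),\qquad\mathsf E_\mu\ge\sum_{j,m}\tau_j\mu_{m+j_+}|K_jz^m\rangle\langle K_jz^m| .$$

By Cauchy–Schwarz, every finite measurement $\{\Pi_y\}$ satisfies

$$\sum_y\frac{(\operatorname{tr}\Pi_y\mathsf E_c)^2}{\operatorname{tr}\Pi_y\mathsf E_\mu}\le4Q,\qquad Q=\sum_{j,m}\frac{\tau_j\|K_jx_{jm}\|^2}{\mu_{m+j_+}} .\tag{14}$$

*The block $j=0$.* We have $\partial_z\partial_\zeta c(z\zeta)=-f'(z\zeta)$. Apply $(\ast)$ to $-f'$ with $K=e^{-k\gamma}$, and set

$$X_0(z,\zeta)=c(z)+\int_1^z\!\!\int_1^\zeta Z(z',\zeta')\,d\zeta'\,dz'.$$

Since $c(1)=0$, we get $X_0(z,\zeta)+X_0(\zeta,z)=c(z\zeta)$.

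For $z$ within $2h$ of $e^{i\phi}$, integrate in $z'$ along the unit circle from $1$ to $e^{i\phi}$ and then straight to $z$. As $W$ is monotone, the double integral is $\lesssim e^{k(W(\phi)-\gamma)}$. Also $|c(z)|\lesssim e^{kW(\phi)}$, by (10). The term $c(z)$ enters only the vacuum coefficient $x_{00}$. Cauchy's estimate in $\zeta$ and (13) give

$$\|K_0x_{00}\|^2\lesssim P,\qquad\|K_0x_{0m}\|^2\lesssim Pe^{-2k\gamma}r^{2m}\quad(m\ge1).$$

*The blocks $j\ne0$.* Cauchy's estimate gives $|d_j|\lesssim C_h^{|j|}e^{k\Omega}$ for $|u|\le\varrho$, uniformly in $j$, with $C_h=(\varrho+h)/h$. Take $X_j$ directly from $(\ast)$. Then $\|K_jx_{jm}\|^2\lesssim PC_h^{2|j|}r^{2m}$, while $\mu_{m+j_+}\ge\varepsilon r^{m+|j|}$. For $\nu\le\nu_0:=\min\{h/2,\ r/(2C_h^2)\}$, these blocks contribute $\lesssim P\nu/\varepsilon$ to $Q$.

Now fix $h$ so small that the accumulated $\varpi$ is at most $\delta$. With a suitable $D=CPe^{\delta k}\ge1$, put

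$$A=De^{k(1-\gamma)},\qquad B=D(e^{-2k\gamma}+\nu).$$

For $\nu\le\nu_0$ we have shown that

$$|c_\ell|\le Ar^\ell,\qquad Q\le D+B/\varepsilon.\tag{15}$$

**Step 4: A sign test.** For each $S\ge1$, we construct a test with $O(DS^2)$ uses and $O(AS+BS^2)$ photons. It returns the sign of $x=\Delta-\Delta_0$ with probability at least $0.6$ whenever $1/(3S)\le|x|\le1/S$. The receiver sets $\Delta_0$ by rotating the outputs, so we may take $\Delta_0=0$.

Let

$$E=100(AS+BS^2),\qquad M=\lceil100DS^2\rceil,\qquad\varepsilon=E/M,$$

and let $c_*>0$ be a small constant depending only on $r$.

If $\nu>\nu_0$ or $E>c_*S^2$, the allowance covers $CS^2$ coherent pulses of amplitude one. Their heterodyne outcomes have mean $\sqrt\eta A_1e^{ix}$ and bounded variance, so the sign of the average imaginary part is a valid test.

Otherwise $\varepsilon\le c_*$, and by (12) and (15),

$$\mu^\pm_\ell=\mu_\ell\pm\frac{S}{2M}c_\ell$$

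are probability distributions. Prepare

$$\frac{|+\rangle\Psi_++|-\rangle\Psi_-}{\sqrt2},\qquad\Psi_\pm=\Big(\sum_\ell\sqrt{\mu^\pm_\ell}\,|\ell\rangle|\ell\rangle\Big)^{\otimes M},$$

and send the first mode of each pair. The flag qubit and the second modes are ancillas. The mean number of photons sent is $E\sum_\ell\ell r^\ell$. The means in the two branches differ by exactly $S$. The variance in each branch is at most $2E\sum_\ell\ell^2r^\ell\le(S/40)^2$, by the choice of $c_*$.

The root fidelity of two states is the infimum, over finite measurements, of the Bhattacharyya coefficient of the outcome distributions [18], [19]. That coefficient is at least $1-\frac12\sum_y(p_+-p_-)^2/(p_++p_-)$. By (14), the states $\mathsf E_\mu\pm\frac S{2M}\mathsf E_c$ thus have root fidelity at least $1-S^2Q/M^2$. By (15), their $M$-th tensor powers have root fidelity at least

$$1-\frac{S^2Q}M\ge1-\frac{S^2D}M-\frac{S^2B}E\ge0.98 .$$

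Let $\widetilde\Psi_\pm(x)$ be the purified outputs. Uhlmann's theorem [20] gives a contraction $\mathsf U$ on the receiver's modes with $\langle\widetilde\Psi_-(0)|\mathsf U|\widetilde\Psi_+(0)\rangle\ge0.98$. For $|x|\le1/S$, the variance bound shows that the rotation acts on each branch as $e^{ix\cdot(\text{mean photon number})}$, up to an error of norm $1/40$. Therefore

$$\big|\langle\widetilde\Psi_-(x)|\mathsf U|\widetilde\Psi_+(x)\rangle-e^{iSx}\big|\le0.07 .$$

The observable $-i\,|-\rangle\langle+|\otimes\mathsf U+\text{h.c.}$ has norm at most one, and its mean is within $0.07$ of $\sin Sx$. Since $\sin(1/3)-0.07>0.2$, the associated binary measurement is the required test.

**Step 5: Global estimation.** We use the repetition schedule of robust phase estimation [21]. Let $w_t=(2/3)^t$, and let $T$ be the least integer with $w_T\le1/S$. First, $O(T+1)$ heterodyned coherent pulses give $\Delta_0$ with $|\Delta-\Delta_0|\le1$, except with probability $4^{-T}$.

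For $t=0,\dots,T-1$, take a majority of $O(T-t)$ sign tests with parameter $1/w_t$, centered at $\Delta_t$. Set $\Delta_{t+1}=\Delta_t\pm w_t/3$ according to the result. If $|\Delta-\Delta_t|\le w_t$, then $|\Delta-\Delta_{t+1}|\le w_{t+1}$, except with probability $4^{-(T-t)}$. (Either answer is acceptable when $|\Delta-\Delta_t|<w_t/3$.)

A first failure at stage $t$ leaves a final error of at most $2w_t$. The mean squared error of $\Delta_T$ is thus at most

$$w_T^2+\pi^24^{-T}+\sum_{t<T}4^{-(T-t)}\,4w_t^2=O(S^{-2}).$$

The costs of the stages sum geometrically to $O(DS^2)$ uses and $O(AS+BS^2)$ photons. ∎

## Appendix F: Proof of Propositions 1 and 2

**Lower bounds.** These follow from Proposition 4 and the continuity of $\gamma_{\rm arc}$. For $\theta_0>\pi/2$, take $\theta_1=\pi/2$. For von Mises dephasing, use $J_\Phi\le\kappa$.

**Upper bound in Proposition 1.** Proposition 6 with $k=0$ gives $R\le C(1/n+1/N)$, which settles the case $\theta_0\ge\pi/2$.

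Otherwise, choose $\theta_0<\theta_1<\theta_2<\pi/2$. Let $W$ be a continuous profile that vanishes on $[0,\theta_0]$. Outside $\Lambda_{\theta_2}$, the half-plane picture of Appendix A gives

$$\omega_{\theta_1}\le\frac2\pi\arctan\frac{\tan(\theta_1/2)}{\tan(\theta_2/2)}<\frac12 .$$

So $\Xi\ge1$ there, provided that $W(\theta_1)$ is large enough.

Let $\psi(z^2)$ be the harmonic measure at $z$ of the unit circle in $\mathbb D\setminus\pm\Lambda_{\theta_2}$, extended by zero on the lenses. Then $\psi$ is subharmonic and $\psi\le\Omega$. Writing $\gamma=\gamma_{\rm arc}(\theta_0)$ and taking $\theta_2$ close to $\theta_0$, we get

$$\gamma(W)\ge\gamma_{\rm arc}(\theta_2)\ge\gamma-\delta .$$

Apply Proposition 6 with $P=1$, $e^k=\sqrt N$ and

$$S^{-2}=C_1N^{3\delta}\big(1/n+\nu/N+N^{-1-\gamma}\big).$$

If $S<1$, the trivial bound $R\le\pi^2$ suffices. Otherwise, for large $C_1$, the strategy takes at most $CN^{\delta/2}S^2\le n$ uses and at most

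$$CN^{\delta/2}\big[N^{(1-\gamma+\delta)/2}S+(N^{-\gamma+\delta}+\nu)S^2\big]\le N$$

photons. Renaming $3\delta$ as $\delta$ proves the claim.

**Upper bound in Proposition 2.** Take $W=1-\cos\phi$ and $k=\kappa/2$. Then $P=e^\kappa/I_0(\kappa)\le C\sqrt\kappa$ and $A_1(\kappa)\ge A_1(1)$. Put

$$S^{-2}=C_1e^{2\delta\kappa}\big[1/n+(\nu+e^{-\gamma_{\rm VM}\kappa})/N\big].$$

As before, assume $S\ge1$ and take $C_1$ large. The number of uses is at most $n$, and the photon term quadratic in $S$ is at most $N/2$. The linear term is at most $\frac12e^{\kappa/2}\sqrt N\le N/2$, because $N\ge e^\kappa$.

**Bounds on $\gamma_{\rm VM}$.** By (10), $\Omega(e^{it})\le1-\cos(t/2)$ for $|t|\le\pi$. The sub-mean-value inequality gives $\gamma_{\rm VM}\le1-2/\pi$.

In the other direction, the function

$$\psi(z^2)=\int_0^\pi\big(1-2\omega_\theta(z)-2\omega_\theta(-z)\big)_+\sin\theta\,d\theta$$

is subharmonic and is at most $\min\Xi(\pm z)=\Omega(z^2)$. Its value at the origin is

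$$\int_0^{\pi/4}\Big(1-\frac{4\theta}\pi\Big)\sin\theta\,d\theta=1-\frac{2\sqrt2}\pi .\qquad∎$$
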